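# Posterior Consistency for Gaussian Process Surrogate Models with Nonlinear Generalized Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process (GP) surrogates are known to give consistent parameter posteriors when all observations are linear functionals with Gaussian noise. We extend this guarantee to nonlinear sensors and to simulators with smooth monotone nonlinearities and non-Gaussian outputs. The surrogate uses a local linearization and coincides with the usual one on linear data. We prove consistency in total variation, expectations, KL-divergence and entropy, together with a rate. The design condition is, in nondegenerate models, necessary for any method. We also show that our regularity conditions are sharp, and that exact Bayesian conditioning and the Laplace approximation can both fail where the linearized surrogate succeeds.

## 1 Introduction

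Bayesian analysis of a physical system often involves a component $f_*$ that is too expensive to evaluate inside an inference loop. A standard remedy is to train a GP on simulator runs $D_n$ and use it in place of $f_*$ [2, 3]. The exact posterior $\pi_*$ of the parameter $\theta$ is then replaced by an approximation $\pi_n$, and one wants to know when

$$\int_\Theta g\,d\pi_n\xrightarrow{p}\int_\Theta g\,d\pi_* .$$

Most convergence theory concerns GPs trained on function values [3–7]. Chen and Fisher [1] proved this limit, along with KL and entropy consistency, for *generalized observations* such as derivatives and integrals. Their real measurement is a linear functional of $f_*$ plus Gaussian noise, and they assume:

- **(CJ1)** first partial derivatives at every point are bounded functionals on the reproducing kernel Hilbert space (RKHS);
- **(CJ2)** $|D_n|\to\infty$, and point evaluations in any given ball make up a non-vanishing fraction of $D_n$;
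- **(CJ3)** simulator outputs are linear functionals plus independent Gaussian noise of bounded variance.

Linearity excludes saturating instruments, counts and binary outcomes. Chen and Fisher leave open whether local linearization can carry their guarantees over to nonlinear models. The main difficulty lies in the training data. Each linearized observation has a second-order bias, and in infinite dimensions these biases can accumulate.

Our main result answers the question positively. We choose the linearization points by one pass of stochastic gradient descent, with step sizes proportional to the absolute kriging weights. The accumulated bias is then at most a constant times the GP standard deviation, whatever the kernel and wherever the queries lie. This lets us replace (CJ1) and (CJ2) by a necessary and sufficient condition, and (CJ3) by a nonlinear model with finite-variance noise. Both theorems of [1] are special cases.

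**Notation** $H$ is the RKHS of a positive semidefinite kernel $k$ on $\mathcal X\subset\mathbb R^d$. We assume it is separable and identify it with its dual $H^*$. We write $\delta_x$ for evaluation at $x$ and $\mathrm N(\cdot\,;\mu,\Sigma)$ for a Gaussian density. Total variation distance, KL-divergence and entropy are $d_{\rm TV}$, $\mathrm{KL}[\cdot\|\cdot]$ and $\mathrm H[\cdot]$.

## 2 Essential problem formulation

We begin with one black box and a scalar response. Section 4 removes both restrictions.

**Exact model** The parameter has prior $P$ on $\Theta$, and the black box is $f_*\in H$. The response is $u=L_\theta(f_*)$, where $\theta\mapsto L_\theta\in H^*$ is known and measurable. The measurement $y$, held fixed throughout, has a known density $q(y\mid\theta,u)$. The model of [1] is $q=\mathrm N(y;u,\sigma_Y^2)$.

A simulator query consists of a functional $\lambda_j\in H^*$, a known *link* $\phi_j:\mathbb R\to\mathbb R$ and a working noise level $\sigma_j\ge0$. It returns

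$$\bar y_j=\phi_j(\lambda_j(f_*))+\epsilon_j .$$

A dataset $D$ is a deterministic finite list of queries, called the design, together with their outputs. Let $J$ be the set of indices whose link is not the identity.

**Approximate model** For $L\in H^*$ let

$$K_{LD}=\min_{a}\Big\{\Big\|L-\sum_j a_j\lambda_j\Big\|^2+\sum_j a_j^2\sigma_j^2\Big\},\tag{1}$$

and let $a(L)$ be the minimizer of least norm. These are the usual conditional variance and kriging weights for the prior $\mathcal{GP}(0,k)$. They do not involve the links or the outputs.

Let $\nu$ be a finite measure on $H^*$, describing the functionals to be predicted, with $\bar s=\int K_{LD}^{1/2}\,\nu(dL)<\infty$. Define step sizes

$$w_j=\frac1{\bar s}\int|a_j(L)|\,\nu(dL)\qquad(j\in J),\tag{2}$$

with $w_j=0$ if $j\notin J$ or $\bar s=0$. Starting from $\hat f_0=0$, compute for $j=1,\dots,|D|$

$$z_j=\lambda_j(\hat f_{j-1}),\qquad
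\tilde y_j=z_j+\frac{\bar y_j-\phi_j(z_j)}{\phi_j'(z_j)},\qquad
\hat f_j=\hat f_{j-1}+w_j\,\frac{\bar y_j-\phi_j(z_j)}{1+|\phi_j(z_j)|}\,\lambda_j .\tag{3}$$

The *linearized surrogate* is the ordinary GP fitted to the values $\tilde y_j$. Under it, $L(f)$ is Gaussian with mean $m_{LD}=\sum_ja_j(L)\tilde y_j$ and variance $K_{LD}$. If every link is the identity, then $\tilde y_j=\bar y_j$ and this is the surrogate of [1].

Given datasets $D_n$, we take $\nu$ to be the image under $\theta\mapsto L_\theta$ of $P$ restricted to $\{\theta:K_{L_\theta D_n}\le1\}$. A single pass of (3) therefore serves all $\theta$.

**Posterior consistency problem** The two posteriors are

$$\begin{aligned}
&\text{Exact:}&&\pi_*(d\theta)\propto l_*(\theta)P(d\theta),&&l_*(\theta)=q(y\mid\theta,L_\theta(f_*)),\\
&\text{Approx:}&&\pi_n(d\theta)\propto l_n(\theta)P(d\theta),&&l_n(\theta)=\mathbb E[q(y\mid\theta,U_\theta)\mid D_n],
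\end{aligned}$$

where $U_\theta\mid D_n\sim\mathcal N(m_{L_\theta D_n},K_{L_\theta D_n})$. We write $\pi_f$ for the exact posterior, and $\mathbb P_f^n$ for the law of $D_n$, when the black box is $f$.

An estimator $\hat\pi_n$ computed from $D_n$ is *consistent at $f$* if $\mathbb P^n_f(d_{\rm TV}(\hat\pi_n,\pi_f)>\varepsilon)\to0$ for all $\varepsilon>0$. It is *uniformly consistent* if this convergence is uniform on every ball of $H$.

## 3 Results

The key step is Proposition 3.1, an error bound for the surrogate mean. We first state the assumptions, whose constants do not depend on $n$. Proofs are in Appendix C.

**Assumption 3.1.** *There are constants $B$ and $A_r\ge1$ $(r>0)$ such that every query in $J$ has $\|\lambda_j\|\le B$, $\sigma_j\ge1/B$ and, for $u,u'\in[-r,r]$,*
$$|\phi_j(u)|\le A_r,\qquad A_r^{-1}\le\phi_j'(u)\le A_r,\qquad|\phi_j'(u)-\phi_j'(u')|\le A_r|u-u'|.$$

**Assumption 3.2.** *Let $\mathcal F_j$ be generated by $\bar y_1,\dots,\bar y_j$. For each $R>0$ there is $v_R$ such that, whenever $\|f_*\|\le R$, we have $\mathbb E[\epsilon_j\mid\mathcal F_{j-1}]=0$ and $\mathbb E[\epsilon_j^2\mid\mathcal F_{j-1}]\le v_R^2\sigma_j^2$.*

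**Assumption 3.3.** *The density $q(y\mid\theta,u)$ is measurable in $\theta$, continuous in $u$, and satisfies $0<q\le\bar q$ for a constant $\bar q$.*

Assumption 3.1 does not restrict linear queries, which may be unbounded or noise-free. Logistic, probit and Poisson outputs are covered with $\sigma_j=1$. For bounded queries, so is i.i.d. additive noise of any known law, even without moments: replace $\bar y_j$ by $\arctan\bar y_j$, whose link is $u\mapsto\mathbb E\arctan(u+\epsilon)$. The procedure (3) uses none of the constants above, nor any bound on $\|f_*\|$.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $R>0$ and $\eta\in(0,1)$. There is a constant $C$, depending only on $R,\eta,B,v_R$ and $(A_r)$, such that for every kernel, design and measure $\nu$, and every $f_*$ with $\|f_*\|\le R$,*
$$\int|m_{LD}-L(f_*)|\,\nu(dL)\le C\int K_{LD}^{1/2}\,\nu(dL)$$
*with probability at least $1-\eta$.*

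Our main theorem transfers this bound to the posterior. The design enters only through the deterministic number

$$\Delta_n=\int_\Theta\min\{1,K_{L_\theta D_n}^{1/2}\}\,P(d\theta).$$

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and suppose $\Delta_n\to0$.*

*(a) The posterior $\pi_n$ is uniformly consistent. For every $f_*\in H$ and $g\in L^1(P)$,*
$$\int g\,d\pi_n\xrightarrow{p}\int g\,d\pi_* .$$

*(b) If $\log l_*\in L^1(P)$, then $\mathrm{KL}[\pi_n\|\pi_*]\xrightarrow{p}0$. If $P$ has a density $p$ with $\log p\in L^1(P)$, then $\mathrm H[\pi_n]\xrightarrow{p}\mathrm H[\pi_*]$.*

*(c) If $q$ is Lipschitz in $u$, uniformly in $\theta$, then $d_{\rm TV}(\pi_n,\pi_*)=O_p(\Delta_n)$, uniformly on balls of $H$.*

For the Gaussian sensor, the KL statement needs only $\int L_\theta(f_*)^2dP<\infty$, and the entropy statement needs no bound on $L_\theta$. In [1] both require $\sup_\theta\|L_\theta\|<\infty$. Integrability of $g$ and $\log p$ is implicit in [1], whose proof treats $g\,dP$ as a finite signed measure and is applied to $g=\log p$.

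The condition $\Delta_n\to0$ does not require any point evaluations. When they are present, it follows from much less than (CJ1)–(CJ3).

**Proposition 3.2.** *Suppose that $k$ is continuous, or that (CJ1) holds and $\mathcal X$ is a union of nondegenerate boxes (for instance an open set or a cube). Suppose that, for each ball centered in $\mathcal X$, the sum of $\sigma_j^{-2}$ over the point evaluations of $D_n$ in that ball tends to infinity. Then $K_{LD_n}\to0$ for all $L\in H^*$, and hence $\Delta_n\to0$.*

For a converse, the working noise levels must not understate the information in the data, and the posterior must be sensitive to the response. Put $\mathcal I_n(h)=\sum_j\lambda_j(h)^2/\sigma_j^2$, summed over $D_n$, with $0/0=0$.

**Assumption 3.4.** *(i) For each $R$ there is $c_R$ such that $\mathrm{KL}[\mathbb P_f^n\|\mathbb P_{f'}^n]\le c_R\,\mathcal I_n(f-f')$ whenever $\|f\|,\|f'\|\le R$. (ii) If $h\in H$ satisfies $\pi_{f+h}=\pi_f$ for all $f\in H$, then $L_\theta(h)=0$ for $P$-almost every $\theta$.*

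Under Assumption 3.1, part (i) holds for independent Gaussian outputs of variance $\sigma_j^2$, and for independent logistic or Poisson outputs with $\sigma_j=1$. Part (ii) holds for the Gaussian sensor unless $L_\theta\in\{L,-L\}$ almost surely for a single $L$ (Observation C.1).

**Theorem 3.2.** *Under Assumptions 3.1–3.4 the following are equivalent:*

1. *$\Delta_n\to0$;*
2. *$\pi_n$ is uniformly consistent;*
3. *some estimator is uniformly consistent.*

*If the designs are nested, these are also equivalent to:*

4. *some estimator is consistent at every $f\in H$.*

*Moreover, for each $L\in H^*$, every estimator of $L(f_*)$ errs by at least $K_{LD_n}^{1/2}/2$ with probability at least $e^{-c_1}/4$, for some $f_*$ in the unit ball.*

The last statement shows that Proposition 3.1, with $\nu$ a point mass, gives the minimax rate for every functional and design.

The next two theorems use the following *test model*: $\theta$ is uniform on $[0,1]$, $L_\theta=\theta L$, $q=\mathrm N(y;u,1)$ and $y=0$. Its exact posterior density is proportional to $\exp(-\theta^2L(f_*)^2/2)$.

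Assumption 3.1 asks for a Lipschitz derivative and bounded queries. No smaller Hölder exponent and no polynomial growth can be allowed, for any method.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, and let $\alpha\in(0,1]$ and $\beta\in[0,1]$ with $(\alpha,\beta)\neq(1,0)$. There exist $L\in H^*$, a link $\phi$ with $\frac12\le\phi'\le\frac32$ and $\phi'$ $\alpha$-Hölder, and functionals with $\|\lambda_j\|=O(j^\beta)$, with the following property. Let $D_n$ consist of the first $n$ queries, with link $\phi$, $\sigma_j=1$ and independent $\mathcal N(0,1)$ noise. Then $\Delta_n\to0$ in the test model, but no estimator is consistent at every $f$ with $\|f\|\le2$.*

It also matters how the nonlinear data are used. Two standard alternatives to (3) are to condition the GP prior on the true likelihood, and to take the Laplace approximation of that conditional law. Either defines an approximate posterior for $\theta$, by drawing $U_\theta$ from the resulting law of $L_\theta(f)$.

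**Theorem 3.4.** *There exist a $C^\infty$ kernel on $[0,1]$, a functional $L\in H^*$, and designs with Gaussian and logistic outputs that satisfy (CJ1), (CJ2) and Assumptions 3.1–3.2, with the following property. In the test model $\pi_n$ is uniformly consistent, while the posteriors obtained from exact conditioning and from the Laplace approximation are both inconsistent at $f_*=0$.*

## 4 Extended model

Now consider several black boxes $f_{c*}\in H_{k_c}$, and put $H=\bigoplus_cH_{k_c}$ and $f_*=(f_{c*})_c$. A query may involve several components. The response is the vector $L_\theta(f_*)=(L_{\theta1}(f_*),\dots,L_{\theta M}(f_*))$, and Assumption 3.3 is read with $u\in\mathbb R^M$. Define

$$s_n(\theta)=\sum_{m=1}^MK_{L_{\theta m}D_n}^{1/2},\qquad\Delta_n=\int\min\{1,s_n\}\,dP .$$

We take $\nu$ to be the sum over $m$ of the images under $\theta\mapsto L_{\theta m}$ of $P$ restricted to $\{s_n\le1\}$. The surrogate response $U_\theta$ is now a Gaussian vector, specified in Appendix B.

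**Theorem 4.1.** *Theorems 3.1 and 3.2 hold in the extended model.*

The extended model of [1] has $q=\mathrm N(y;V^T\theta+W^Tu,\sigma_Y^2I)$. For this sensor, second moments of $V^T\theta$ and $L_\theta(f_*)$ give KL consistency. This replaces the fourth moments and uniformly bounded functionals required in [1].

Some sensors do not depend on only finitely many linear functionals. Examples are $\max_xf_*(x)$ and compositions of black boxes. For these, let $q(y\mid\theta,f)$ satisfy Assumption 3.3 with $f\in H$ in place of $u$, using the norm topology, and put $l_*(\theta)=q(y\mid\theta,f_*)$.

Fix an orthonormal basis $(\psi_i)_{i\ge1}$ of $H$, with coordinate functionals $\xi_i$. Let $M_n$ be the largest $M\le n$ with $\sum_{i\le M}K_{\xi_iD_n}^{1/2}\le1/M$; the value $M=1$ always qualifies. Run (3) with $\nu$ the counting measure on $\xi_1,\dots,\xi_{M_n}$. Let $(U_i)$ have the surrogate law of these coordinates, and set

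$$F_n=\sum_{i\le M_n}U_i\psi_i,\qquad l_n(\theta)=\mathbb E[q(y\mid\theta,F_n)\mid D_n].$$

**Theorem 4.2.** *In this setting let Assumptions 3.1 and 3.2 hold, and suppose $K_{LD_n}\to0$ for all $L\in H^*$. Then $\pi_n$ is consistent at every $f_*\in H$. Expectations, KL-divergence and entropy converge under the integrability conditions of Theorem 3.1.*

## 5 Some comments on the result

Within our assumptions, nonlinear observations permit uniformly consistent inference on exactly the same designs as linear ones. Some restrictions remain. As in [1], the design is not adaptive and $f_*$ lies in the RKHS. Simulator links must be known and monotone, and their working noise levels must be bounded below. The constant in Proposition 3.1 can be large for saturating links. We do not claim that the total variation rate in Theorem 3.1(c) is minimax.

The closest work is Chen and Fisher [1], whose formulation we follow. Stuart and Teckentrup [3], Teckentrup [4] and Helin *et al.* [5] bound posterior error by emulator error, for emulators trained on direct evaluations. Our passage from Proposition 3.1 to Theorem 3.1 is a stability argument of that kind. Wynne *et al.* [6] and Tuo and Zou [7] study regression from noisy function values. Ming and Williamson [8] build emulators for non-Gaussian outputs, and Steinberg and Bonilla [9] linearize nonlinear GP likelihoods. Offen [10] linearizes generalized observations in their noisy input locations and studies the resulting fixed point.

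For linear Gaussian data, the minimax role of quantities such as (1) is classical; see Donoho [11]. For logistic regression in dimension $d$, Jun *et al.* [12] bound the error of a linear functional of the maximum likelihood estimator. Their dependence on the confidence level and on $\|f_*\|$ is much better than ours. However, they require every query to have asymptotic predictive variance below $1/d$. Proposition 3.1 has no such condition and holds in infinite dimensions.

Several of our tools are borrowed. The value $\tilde y_j$ is a one-step correction around a sequentially fitted pilot estimate, as in [13]. Pilots fitted with functional-dependent weights appear in off-policy estimation [14, 15]. The recursion for $\hat f_j$ is a weighted online relative of the GLMtron [16], analyzed in the manner of Robbins and Siegmund [17]. Theorem 3.3 uses moment matching [18], and Theorem 3.4 is an incidental-parameter effect of Neyman–Scott type [19]. To our knowledge, the use of the steps (2) to bound linearization bias by the GP standard deviation is new, as is the resulting characterization of consistency.

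## References

[1] R. Chen and J. W. Fisher, "Posterior consistency for Gaussian process surrogate models with generalized observations," *NeurIPS Workshop on Gaussian Processes, Spatiotemporal Modeling, and Decision-making Systems*, 2022.

[2] M. C. Kennedy and A. O'Hagan, "Bayesian calibration of computer models," *J. R. Stat. Soc. B*, vol. 63, 2001.

[3] A. M. Stuart and A. L. Teckentrup, "Posterior consistency for Gaussian process approximations of Bayesian posterior distributions," *Math. Comp.*, vol. 87, 2018.

[4] A. L. Teckentrup, "Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems," arXiv:1909.00232.

[5] T. Helin, A. Stuart, A. Teckentrup, and K. Zygalakis, "Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures," arXiv:2302.04518.

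[6] G. Wynne, F.-X. Briol, and M. Girolami, "Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness," *JMLR*, vol. 22, 2021.

[7] R. Tuo and L. Zou, "Asymptotic theory for linear functionals of kernel ridge regression," arXiv:2403.04248.

[8] D. Ming and D. Williamson, "Generalized and scalable deep Gaussian process emulation," arXiv:2603.24538.

[9] D. M. Steinberg and E. V. Bonilla, "Extended and unscented Gaussian processes," *NeurIPS*, 2014.

[10] C. Offen, "Gaussian processes with general linear observations at noisy inputs: analysis and physics-informed applications," arXiv:2612.08183.

[11] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[12] K.-S. Jun, L. Jain, B. Mason, and H. Nassif, "Improved confidence bounds for the linear logistic model and applications to bandits," *ICML*, 2021.

[13] M. J. van der Laan and S. D. Lendle, "Online targeted learning," U.C. Berkeley Biostatistics working paper, 2014.

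[14] W. Mou, M. J. Wainwright, and P. L. Bartlett, "Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency," preprint, 2022.

[15] J. Lee and C. Ma, "Off-policy estimation with adaptively collected data: the power of online learning," *NeurIPS*, 2024.

[16] S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," *NeurIPS*, 2011.

[17] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[18] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[19] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

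[20] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[21] S. Kempisty, "Sur les fonctions quasicontinues," *Fund. Math.*, vol. 19, 1932.

## A Background on GPs and linear functionals

Let $G_{ij}=\langle\lambda_i,\lambda_j\rangle$, $S=\mathrm{diag}(\sigma_j^2)$ and $b(L)_j=\langle L,\lambda_j\rangle$. The normal equations for (1) are $(G+S)a=b(L)$. With $^+$ denoting the pseudoinverse,

$$a(L)=(G+S)^+b(L),\qquad K_{LD}=\|L\|^2-b(L)^T(G+S)^+b(L).$$

These are the Gaussian conditioning formulae.

By (1), $K_{LD}^{1/2}$ is the distance from $(L,0)$ to a subspace of $H\oplus\mathbb R^{|D|}$. It is therefore a seminorm in $L$, bounded by $\|L\|$. It cannot increase when queries are added.

Let $h_L=L-\sum_ja_j(L)\lambda_j$, viewed as an element of $H$. The normal equations say that $\lambda_j(h_L)=\sigma_j^2a_j(L)$. For $D=D_n$ this gives

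$$L(h_L)=\|h_L\|^2+\mathcal I_n(h_L)=K_{LD_n}.\tag{4}$$

We use two standard inequalities. Ville's inequality states that a nonnegative supermartingale satisfies $\mathbb P(\max_jX_j\ge x)\le\mathbb EX_0/x$. The Bretagnolle–Huber inequality [20] states that, for probability measures $\mathbb P,\mathbb P'$ and any event $E$,

$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}[\mathbb P\|\mathbb P']).\tag{5}$$

## B Extended model details

The direct sum $H$ is the RKHS, on the disjoint union of the domains, of independent GPs with kernels $k_c$. Appendix A and Proposition 3.1 therefore apply to it.

Given $D_n$, the vector $U_\theta$ is Gaussian with means $m_{L_{\theta m}D_n}$ and covariances

$$\langle L_{\theta m},L_{\theta m'}\rangle-b(L_{\theta m})^T(G+S)^+b(L_{\theta m'}).$$

If all links are the identity and each functional involves one component, this is the extended surrogate of [1]. If each component satisfies the hypotheses of Proposition 3.2, the seminorm property gives $K_{LD_n}\to0$ for all $L\in H^*$.

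## C Proofs

We first verify the claim about the Gaussian sensor made after Assumption 3.4.

**Observation C.1.** *Let $M=1$ and $q=\mathrm N(y;u,\sigma_Y^2)$. If Assumption 3.4(ii) fails, then $L_\theta\in\{L,-L\}$ almost surely for some $L$.*

*Proof.* Let $h$ violate the assumption. For each $f$, equality of $\pi_{f+h}$ and $\pi_f$ forces $(y-L_\theta(f))L_\theta(h)-L_\theta(h)^2/2$ to be almost surely constant in $\theta$. Subtracting the case $f=0$ shows that $L_\theta(f)L_\theta(h)$ is almost surely constant.

Taking $f=h$ gives $L_\theta(h)=\pm c$, where $c>0$ by the choice of $h$. Letting $f$ range over a countable dense set shows that $L_\theta(h)L_\theta$ is almost surely one fixed functional. Dividing by $L_\theta(h)$ finishes the proof. ■

### C.1 Proof of Proposition 3.1

*Proof.* Overview: Step 1 bounds the step sizes. Step 2 bounds a weighted squared error of the linearization points. Step 3 shows that this weighted error controls the bias of the surrogate mean.

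**Step 1**

By (1), $\sum_j\sigma_j^2a_j(L)^2\le K_{LD}$. Minkowski's integral inequality and (2) then give

$$\sum_jw_j^2\sigma_j^2\le1,\qquad\int|a_j(L)|\,\nu(dL)=\bar s\,w_j\quad(j\in J).\tag{6}$$

The identity also holds when $\bar s=0$, because $\sigma_j>0$ then forces $a_j=0$ $\nu$-almost everywhere.

**Step 2**

Put

$$u_j=\lambda_j(f_*),\quad e_j=z_j-u_j,\quad d_j=\phi_j(z_j)-\phi_j(u_j),\quad\gamma_j=\frac{w_j}{1+|\phi_j(z_j)|},\quad V_j=\|\hat f_j-f_*\|^2 .$$

The variables $e_j,d_j,\gamma_j$ are $\mathcal F_{j-1}$-measurable. We have $e_jd_j\ge0$ because $\phi_j$ is increasing. For $j\in J$ we have $|u_j|\le BR$, so $\gamma_j|d_j|\le A_{BR}w_j\le A_{BR}Bw_j\sigma_j$.

The update in (3) is $\hat f_j=\hat f_{j-1}+\gamma_j(\epsilon_j-d_j)\lambda_j$, and its increment is square integrable. Expanding the squared norm and using Assumption 3.2 gives

$$\mathbb E[V_j\mid\mathcal F_{j-1}]\le V_{j-1}-2\gamma_je_jd_j+c\,w_j^2\sigma_j^2,\qquad c=B^2(v_R^2+B^2A_{BR}^2).\tag{7}$$

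For $j\notin J$ this is trivial, since $w_j=0$.

Let $Q=R^2+c$. Taking expectations in (7), summing, and using (6) yields

$$\mathbb E\sum_j2\gamma_je_jd_j\le Q.\tag{8}$$

Also, $V_j+c\sum_{i>j}w_i^2\sigma_i^2$ is a nonnegative supermartingale with initial value at most $Q$. By Ville's inequality, the event $\Omega=\{\max_jV_j\le2Q/\eta\}$ has probability at least $1-\eta/2$.

Set $r=B(R+\sqrt{2Q/\eta})$. Let $I_j=\mathbf 1\{|z_j|\le r\}$ for $j\in J$, and $I_j=1$ otherwise. Each $I_j$ is $\mathcal F_{j-1}$-measurable, and all of them equal $1$ on $\Omega$.

If $j\in J$ and $I_j=1$, then $e_jd_j\ge e_j^2/A_r$ and $2\gamma_j\ge w_j/A_r$. Hence (8) implies

$$\mathbb E\sum_{j\in J}w_jI_je_j^2\le A_r^2Q.\tag{9}$$

**Step 3**

By (3), $\tilde y_j=u_j+\epsilon_j/\phi_j'(z_j)+\rho_j$, where

$$\rho_j=\frac{\phi_j(u_j)-\phi_j(z_j)-\phi_j'(z_j)(u_j-z_j)}{\phi_j'(z_j)} .$$

For $j\notin J$ we have $\rho_j=0$. For $j\in J$, Taylor's theorem gives $I_j|\rho_j|\le\frac12A_r^2I_je_j^2$. On $\Omega$, for all $L$,

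$$m_{LD}-L(f_*)=-\langle h_L,f_*\rangle+\sum_j\frac{a_j(L)I_j\epsilon_j}{\phi_j'(z_j)}+\sum_{j\in J}a_j(L)I_j\rho_j .$$

The first term is at most $RK_{LD}^{1/2}$ in absolute value, by (1). The second is a sum of martingale differences, so its second moment is at most $A_r^2v_R^2\sum_ja_j(L)^2\sigma_j^2\le A_r^2v_R^2K_{LD}$. For the third, (6) and (9) give

$$\mathbb E\int\sum_{j\in J}|a_j(L)|I_j|\rho_j|\,\nu(dL)\le\tfrac12A_r^2\,\bar s\;\mathbb E\sum_{j\in J}w_jI_je_j^2\le\tfrac12A_r^4Q\,\bar s .$$

Therefore

$$\mathbb E\Big[\mathbf 1_\Omega\int|m_{LD}-L(f_*)|\,\nu(dL)\Big]\le\big(R+A_rv_R+\tfrac12A_r^4Q\big)\bar s .$$

Markov's inequality completes the proof, with $C=(2R+2A_rv_R+A_r^4Q)/\eta$. ■

### C.2 Proof of Theorems 3.1, 3.2, 4.1 and 4.2

*Proof.* Overview: We work in the extended model, which contains the basic one. Steps 1 and 2 prove the conclusions of Theorem 3.1. Step 3 proves those of Theorem 3.2, and Step 4 proves Theorem 4.2.

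Write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^M$, and put

$$\mathcal E_n=\int|l_n-l_*|\,dP,\qquad Z_n=\int l_n\,dP,\qquad Z=\int l_*\,dP .$$

**Step 1: total variation**

Let $\|f_*\|\le R$, and define

$$W_n=\int\mathbb E\big[\min\{1,|U_\theta-L_\theta(f_*)|\}\,\big|\,D_n\big]\,P(d\theta).$$

Given $D_n$, the expected distance of $U_\theta$ from its mean is at most $s_n(\theta)$. Splitting $\Theta$ according to whether $s_n\le1$ gives

$$W_n\le\Delta_n+\int|m_{LD_n}-L(f_*)|\,\nu(dL).$$

Since $\bar s\le\Delta_n$, Proposition 3.1 shows that $W_n\le(1+C)\Delta_n$ with probability at least $1-\eta$.

Put $R_\theta=R\sum_m\|L_{\theta m}\|$. Let $\omega_\theta(t)$ be the supremum of $|q(y\mid\theta,u)-q(y\mid\theta,u')|$ over $|u|\le R_\theta$ and $|u-u'|\le t$. It is measurable in $\theta$, since continuity reduces it to a countable supremum. Uniform continuity on compact sets and dominated convergence give $\int\omega_\theta(t)\,dP\to0$ as $t\to0$. For $0<t\le1$, Markov's inequality gives

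$$\mathcal E_n\le\int\omega_\theta(t)\,dP+\bar q\,W_n/t.\tag{10}$$

Thus $\mathcal E_n\xrightarrow{p}0$, uniformly over the ball. If $q$ is $\Lambda$-Lipschitz in $u$, we have directly $\mathcal E_n\le\max(\Lambda,\bar q)W_n$.

Finally, $|Z_n-Z|\le\mathcal E_n$, which implies $d_{\rm TV}(\pi_n,\pi_*)\le\mathcal E_n/Z$. On the ball,
$$Z\ge\int\min_{|u|\le R_\theta}q(y\mid\theta,u)\,P(d\theta)>0 .$$
This proves uniform consistency and part (c).

**Step 2: expectations, KL-divergence and entropy**

For $g\in L^1(P)$ and $T>0$,

$$\int|g|\,|l_n-l_*|\,dP\le T\mathcal E_n+\bar q\int_{|g|>T}|g|\,dP .$$

Letting $n\to\infty$ and then $T\to\infty$ shows that

$$\int g\,l_n\,dP\xrightarrow{p}\int g\,l_*\,dP.\tag{11}$$

Dividing by $Z_n\xrightarrow{p}Z$ finishes part (a).

For each $\varepsilon>0$ there is $c_\varepsilon$ such that $|x\log x-x'\log x'|\le\varepsilon+c_\varepsilon|x-x'|$ on $[0,\bar q]$. Hence $\int l_n\log l_n\,dP\xrightarrow{p}\int l_*\log l_*\,dP$. Now

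$$\mathrm{KL}[\pi_n\|\pi_*]=\frac1{Z_n}\int(l_n\log l_n-l_n\log l_*)\,dP+\log\frac Z{Z_n},$$

$$\mathrm H[\pi_n]=\log Z_n-\frac1{Z_n}\int(l_n\log l_n+l_n\log p)\,dP .$$

Applying (11) with $g=\log l_*$ and with $g=\log p$ proves part (b).

**Step 3: necessity**

Step 1 shows that statement 1 of Theorem 3.2 implies statement 2, which in turn implies 3 and 4. Suppose now that $\Delta_n\not\to0$.

By separability, each $L_{\theta m}$ lies almost surely in the support of its law. If $K_{LD_n}\to0$ for every $L$ in these supports, dominated convergence would give $\Delta_n\to0$. So there are an index $m$, a point $L$ in the support of the law of $L_{\theta m}$, and $\kappa>0$, such that $K_{LD_n}\ge\kappa$ along a subsequence.

Let $h_n$ be the element $h_L$ for the design $D_n$. By (4), along that subsequence,

$$L(h_n)\ge\kappa,\qquad\|h_n\|^2+\mathcal I_n(h_n)\le\|L\|^2 .$$

Pass to a further subsequence along which $h_n$ converges weakly to some $h$. Then $L(h)\ge\kappa$. The open set $\{L':L'(h)>0\}$ contains $L$, so $L_{\theta m}(h)>0$ with positive probability. By Assumption 3.4(ii), there is $f$ with $d_{\rm TV}(\pi_f,\pi_{f+h})=3\varepsilon>0$.

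Since $L_\theta(h_n)\to L_\theta(h)$ for every $\theta$, dominated convergence gives $\pi_{f+h_n}\to\pi_{f+h}$ in total variation. So eventually $d_{\rm TV}(\pi_f,\pi_{f+h_n})>2\varepsilon$.

Both $f$ and $f+h_n$ lie in the ball of radius $R=\|f\|+\|L\|$. For any estimator $\hat\pi_n$, apply (5) to $E=\{d_{\rm TV}(\hat\pi_n,\pi_f)>\varepsilon\}$. At $f$ or at $f+h_n$, the error exceeds $\varepsilon$ with probability at least $\frac14\exp(-c_R\|L\|^2)$. Thus statement 3 fails.

If the designs are nested, then for every $N$,
$$\mathcal I_N(h)=\lim_n\mathcal I_N(h_n)\le\limsup_n\mathcal I_n(h_n)\le\|L\|^2 .$$
The same argument then applies to the fixed pair $f$ and $f+h$, so statement 4 fails.

For the last claim of Theorem 3.2 we may assume $K=K_{LD_n}>0$. By (4), $f'=h_L/\sqrt K$ satisfies $\|f'\|\le1$, $\mathcal I_n(f')\le1$ and $L(f')=\sqrt K$. Apply (5) to $\mathbb P^n_0$, $\mathbb P^n_{f'}$ and the event that the estimate has absolute value at least $\sqrt K/2$.

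**Step 4: sensors of the whole function**

Under the hypothesis of Theorem 4.2, $M_n\to\infty$ and $\bar s\le1/M_n$. Hence, by Proposition 3.1,

$$\mathbb E[\|F_n-f_*\|\mid D_n]\le\frac1{M_n}+\sum_{i\le M_n}|m_{\xi_iD_n}-\xi_i(f_*)|+\Big(\sum_{i>M_n}\xi_i(f_*)^2\Big)^{1/2}\xrightarrow{p}0 .$$

Inequality (10) holds with the left side above in place of $W_n$, and with
$$\omega_\theta(t)=\sup_{\|f-f_*\|\le t}|q(y\mid\theta,f)-q(y\mid\theta,f_*)| .$$
Continuity at $f_*$ gives $\int\omega_\theta(t)\,dP\to0$, so $\mathcal E_n\xrightarrow{p}0$. The bound $d_{\rm TV}(\pi_n,\pi_*)\le\mathcal E_n/Z$ and Step 2 apply unchanged. ■

### C.3 Proof of Proposition 3.2

*Proof.* Fix $x\in\mathcal X$ and $\varepsilon>0$.

**Step 1**

We find a ball, centered in $\mathcal X$, on which $\|\delta_{x'}-\delta_x\|\le\varepsilon$. This is immediate for continuous $k$.

Under (CJ1), difference quotients of $x\mapsto\delta_x$ along a coordinate converge weakly, and so are bounded. Thus this map is norm continuous in each coordinate separately. It suffices to prove the following quasi-continuity statement, which goes back to [21]:

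*If $F$ is a separately continuous $H$-valued map on a nondegenerate box containing $x$, then $\|F-F(x)\|\le\varepsilon$ on some nonempty open sub-box.*

We use induction on the dimension, the case $d=1$ being clear. Write $x=(x_0,t)$ with $t\in\mathbb R$. By induction, $\|F(z,t)-F(x)\|\le\varepsilon/2$ for all $z$ in an open box $O$.

Let $E_i$ be the set of $z\in O$ such that $\|F(z,t')-F(x)\|\le\varepsilon$ for all admissible $t'$ with $|t'-t|<1/i$. These sets cover $O$. By Baire's theorem, some $E_i$ is dense in an open box $O'\subset O$.

Take $z\in O'$ and such a $t'$. The induction hypothesis, applied to $F(\cdot,t')$ on $O'$, shows that $F(z,t')$ is a limit of values $F(z',t')$ with $z'\in E_i$. Hence $\|F(z,t')-F(x)\|\le\varepsilon$, which proves the statement.

This step also shows that evaluations at a countable dense subset of $\mathcal X$ span a dense subspace. Separability of $H$ is therefore automatic here.

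**Step 2**

In (1), give the evaluations in this ball weights proportional to $\sigma_j^{-2}$ and summing to one. If one of them is noise-free, use it alone. This gives $K_{\delta_xD_n}\le\varepsilon^2+(\sum\sigma_j^{-2})^{-1}$, and so $K_{\delta_xD_n}\to0$.

Evaluations span a dense subspace of $H^*$, and $K_{LD_n}^{1/2}$ is a seminorm bounded by $\|L\|$. Hence $K_{LD_n}\to0$ for every $L$. Dominated convergence gives $\Delta_n\to0$. ■

### C.4 Proof of Theorem 3.3

*Proof.* Overview: Step 1 constructs the link and Step 2 the design. Step 3 gives two distributions on $f$, one with $L(f)=0$ and one with $L(f)=1$, that the entire output sequence cannot separate.

**Step 1**

Put $\gamma=(1-\alpha+\beta)/2\in(0,1)$, and fix an integer $r\ge10/\gamma$. For $b\in\{0,1\}$, let $\mu_b$ be the probability measure with mass $2^{1-r}\binom ri$ at $1+i$, for $0\le i\le r$ with $i\equiv b\pmod 2$.

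Choose a smooth $\chi$, compactly supported in $(1,r+2)$, that equals $b$ on $[x,x+\frac14]$ for every atom $x$ of $\mu_b$. Define

$$t_\ell=(r+2)^{-\ell},\qquad c_\ell=t_\ell^{1+\alpha},\qquad\phi(u)=u-\sum_{\ell\ge\ell_0}c_\ell\,\chi(u/t_\ell).$$

Here $\ell_0$ is large enough that $t_{\ell_0}^\alpha\le\frac14$ and that the three further requirements below hold.

The summands have disjoint supports, contained in the intervals $(t_\ell,t_{\ell-1})$, and the series converges in $C^1$. The derivatives $t_\ell^\alpha\chi'(\cdot/t_\ell)$ all have the same $\alpha$-Hölder constant, and at most one is nonzero at any point. So $\phi'$ is $\alpha$-Hölder, and $|\phi'-1|\le\frac12$ for large $\ell_0$.

**Step 2**

Put

$$N_\ell=\lceil t_\ell^{-2-2\beta+\gamma}\rceil,\qquad m_\ell=\lceil t_\ell^{-2+\gamma}\rceil .$$

Take orthonormal functionals $L$ and $\xi_{\ell i}$, for $\ell\ge\ell_0$ and $i\le N_\ell$. Block $(\ell,i)$ consists of $m_\ell$ copies of each of

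$$\lambda^-_{\ell i}=-t_\ell^{-\beta}\xi_{\ell i},\qquad\lambda^+_{\ell i}=t_\ell^{-\beta}\xi_{\ell i}+c_\ell L .$$

List the blocks in order of increasing $\ell$. A query at level $\ell>\ell_0$ has norm at most $2t_\ell^{-\beta}$ and index $j\ge m_{\ell-1}\ge t_\ell^{-1}/(r+2)$. Thus $\|\lambda_j\|=O(j^\beta)$.

The queries at level $\ell$ sum to $N_\ell m_\ell c_\ell L$. Once that level is complete, equal weights in (1) give
$$K_{LD_n}\le\frac{2}{N_\ell m_\ell c_\ell^2}\le2t_\ell^{2\gamma}.$$
Hence $\Delta_n\to0$.

**Step 3**

Let $\Pi_b$ be the law of

$$f=bL+\sum_{\ell,i}t_\ell^{1+\beta}X_{\ell i}\,\xi_{\ell i},\qquad X_{\ell i}\overset{\rm iid}\sim\mu_b .$$

Then $L(f)=b$, and $\|f\|^2\le1+2(r+1)^2\sum_\ell t_\ell^\gamma\le4$ for large $\ell_0$. Writing $X=X_{\ell i}$, the construction of $\phi$ gives

$$\phi(\lambda^-_{\ell i}(f))=-t_\ell X,\qquad\phi(\lambda_{\ell i}^+(f))=t_\ell X+bc_\ell-c_\ell\,\chi(X+bt_\ell^\alpha)=t_\ell X .$$

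Thus the outputs of a block depend on $b$ only through the law of $X$. A sufficient statistic for $X$ has law $\mathcal N(\tau_\ell X,1)$, where $\tau_\ell^2=2m_\ell t_\ell^2\le4t_\ell^\gamma$.

Let $\varphi$ be the standard normal density. The two mixture densities of this statistic differ by

$$2^{1-r}\sum_{i=0}^r(-1)^i\binom ri\varphi\big(\cdot-\tau_\ell(1+i)\big).$$

The sum is an $r$-th finite difference, so its $L^1$ norm is at most $\tau_\ell^r\|\varphi^{(r)}\|_1$. Since $\gamma r/2\ge5$, the two laws of a block are within total variation distance $t_\ell^5\|\varphi^{(r)}\|_1$.

Blocks are independent under both mixtures, and $N_\ell\le2t_\ell^{-4}$. The two laws of the entire output sequence are therefore within distance $2\|\varphi^{(r)}\|_1\sum_\ell t_\ell$. This is at most $\frac12$ for large $\ell_0$.

The exact posterior is determined by $b$ and differs for $b=0$ and $b=1$. Suppose an estimator were consistent at every $f$ with $\|f\|\le2$. Guess $b$ by choosing the exact posterior nearer to the estimate. By dominated convergence under $\Pi_0$ and $\Pi_1$, both error probabilities would tend to zero. This contradicts the total variation bound. ■

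### C.5 Proof of Theorem 3.4

*Proof.* Overview: Step 1 constructs the example and reduces it to one scalar variable. Step 2 treats exact conditioning, and Step 3 treats the Laplace approximation.

**Step 1**

Let $\psi_i$ be a nonzero smooth function supported inside $(\frac1{i+1},\frac1i)$, whose derivatives of orders $0,\dots,i$ are bounded by $2^{-i}$. The kernel $k(x,x')=\sum_i\psi_i(x)\psi_i(x')$ is smooth and satisfies (CJ1). Since the supports are disjoint, $(\psi_i)$ is an orthonormal basis of $H$. Its coordinates $\xi_i(f)$ are i.i.d. standard normal under the GP prior. Put

$$L=\sum_{i\ge1}i^{-3/4}\xi_{2i},\qquad T_n=\sum_{i>n}i^{-3/4}\xi_{2i},\qquad\tau_n^2=\|T_n\|^2\sim2n^{-1/2}.$$

The dataset $D_n$ has $2n$ independent outputs, all with $\sigma_j=1$:

- for $j\le n$, the value at $j/n$ plus $\mathcal N(0,1)$ noise;
- for $j\le n$, a Bernoulli output with functional $T_n+\xi_{2(n+j)+1}$ and link $\phi(u)=1/(1+e^{-1-u})$.

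Condition (CJ2) and Assumptions 3.1–3.2 hold. By Proposition 3.2 and Theorem 3.1, $\pi_n$ is uniformly consistent.

Let $f_*=0$. The evaluations, which we call $D_n'$, involve only coordinates $i<n$. The binary outputs involve only coordinates $i>2n$, while $L-T_n$ involves only $i\le2n$. Under both alternative methods, $(L-T_n)(f)$ therefore has its ordinary Gaussian law given $D_n'$. Its standard deviation is at most $K_{LD_n'}^{1/2}+\tau_n$, which tends to zero by Proposition 3.2. Its mean tends to zero in probability by Proposition 3.1.

It remains to show that, under each method, $t=T_n(f)$ concentrates at a constant $t_0>0$. The approximate posterior then converges to the density proportional to $\exp(-\theta^2t_0^2/2)$, whereas the exact posterior is uniform.

Let $\hat p$ be the fraction of ones among the binary outputs, so that $\hat p\xrightarrow{p}p_0=\phi(0)$. Note that $\phi'$ is symmetric about $-1$ and strictly decreasing on $[-1,\infty)$.

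**Step 2**

Put $\Psi(t)=\mathbb E\,\phi(t+\zeta)$ with $\zeta\sim\mathcal N(0,1)$. This is a continuous increasing bijection from $\mathbb R$ onto $(0,1)$. For $z>0$ we have $\phi'(z)<\phi'(-z)$, so $\phi(z)+\phi(-z)<2\phi(0)$. Hence $\Psi(0)<p_0$, and $t_0=\Psi^{-1}(p_0)$ is positive.

Integrating out the odd coordinates, the conditional density of $t$ is proportional to $\mathrm N(t;0,\tau_n^2)\exp(n\Gamma_{\hat p}(t))$, where
$$\Gamma_p=p\log\Psi+(1-p)\log(1-\Psi).$$
For $p\in(0,1)$, $\Gamma_p$ increases strictly up to $\Psi^{-1}(p)$ and decreases strictly afterwards. So for each $\varepsilon>0$ there are $\varepsilon',c>0$ such that, with probability tending to one,

$$\sup_{|t-t_0|\ge\varepsilon}\Gamma_{\hat p}(t)\le\inf_{|t-t_0|\le\varepsilon'}\Gamma_{\hat p}(t)-c .$$

The prior mass of $\{|t-t_0|\le\varepsilon'\}$ is at least $\exp(-O(\sqrt n))$. On the event above, the conditional mass of $\{|t-t_0|\ge\varepsilon\}$ is therefore at most $\exp(-cn+O(\sqrt n))$, which tends to zero.

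**Step 3**

The log-likelihood is concave, so the Laplace variance of $t$ is at most $\tau_n^2\to0$. It remains to locate the mode. Writing $x_j=\xi_{2(n+j)+1}(f)$ and $\bar y_j$ for the binary outputs, the mode satisfies

$$x_j=\bar y_j-\phi(t+x_j),\qquad t/\tau_n^2=\sum_jx_j .$$

For $b\in\{0,1\}$, let $x^{(b)}(t)\in(b-1,b)$ be the unique solution of $x+\phi(t+x)=b$. It is continuous and strictly decreasing in $t$, and tends to $b-1$ as $t\to\infty$. Put $G_p=p\,x^{(1)}+(1-p)\,x^{(0)}$. The mode $\hat t$ is the zero of the strictly decreasing function $G_{\hat p}(t)-t/(n\tau_n^2)$. Since $n\tau_n^2\to\infty$, this function converges pointwise in probability to $G_{p_0}$.

By the mean value theorem, $x^{(b)}(0)=(b-p_0)/(1+\phi'(\zeta_b))$ for some $-1<\zeta_0<0<\zeta_1<1$. Therefore

$$G_{p_0}(0)=p_0(1-p_0)\Big[\frac1{1+\phi'(\zeta_1)}-\frac1{1+\phi'(\zeta_0)}\Big]>0 .$$

Since $G_{p_0}(t)\to p_0-1<0$ as $t\to\infty$, the unique zero $t_0$ of $G_{p_0}$ is positive. Monotonicity gives $\hat t\xrightarrow{p}t_0$, which completes the proof. ■
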